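\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\pf}{\noindent\emph{Proof:}\ }
\newcommand{\epf}{\hspace*{\fill}$\blacksquare$\par\medskip}

\begin{document}

\title{The Threshold $4^p$ for Nonovershooting Cooperative Output
Regulation of Agents with Gaussian Zero Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
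\maketitle

\begin{abstract}
We ask how likely it is that a linear agent can be regulated without overshoot
by static state feedback with real closed-loop eigenvalues. The agents are
square, with $p$ outputs and a vector relative degree, and their zero dynamics,
of order $k\to\infty$, have independent Gaussian coefficients. The existing
design rule reaches $k\approx4p$. We show that if $k\le(4-\epsilon)^p$, then
with probability tending to one a suitable feedback exists for each initial
state whose tracking errors have prescribed nonzero signs. If
$k\ge(4+\epsilon)^p$, then from a fixed initial state with nonzero errors and
nonzero internal state, with probability tending to one, every input that keeps
the state bounded causes overshoot. For $N$ independent agents, with $N$ at
most polynomial in $k$, the threshold is $2^p=Nk^{1/2+o(1)}$.
\end{abstract}

\section{Introduction}

We study a network of $N$ linear agents and an exosystem, described by
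\begin{equation}\label{sys}
\begin{cases}
\dot x_i=A_ix_i+B_iu_i+E_iw,\\
y_i=C_{y,i}x_i+D_{y,i}u_i+H_{y,i}w,\\
e_i=C_{e,i}x_i+H_{e,i}w,
\end{cases}
\qquad \dot w=Sw .
\end{equation}
Agent $i$ has state $x_i\in\R^n$, input $u_i\in\R^p$, measurement $y_i$ and
tracking error $e_i\in\R^p$. Only some agents can infer $w$ from their
measurements, and the others rely on communication. Su and Huang \cite{SH} gave
a distributed observer-based controller that drives every $e_i$ to zero. Schmid
and Dehghani Aghbolagh \cite{SA} equipped it with feedback matrices chosen so
that, for small initial estimation errors, no component of any $e_i$ changes
sign.

The existence of these matrices is a hypothesis in \cite{SA}. Assumptions
(A.7)--(A.8) of that paper require, for each agent, a static state feedback
that assigns distinct negative eigenvalues and avoids overshoot from the given
initial state. It is sought by the search method of Schmid and Ntogramatzidis
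\cite{SN}, which hides modes at the minimum-phase zeros and leaves at most
three modes in each output. Success is described as likely when the number
$k_-$ of minimum-phase zeros satisfies%
\footnote{The inequality is printed in the opposite direction in \cite{SA}. We
state it as it is applied in the example of that paper.}
\begin{equation}\label{rule}
k_-\ge n-3p .
\end{equation}
This suggests a question that does not seem to have been raised. How likely are
(A.7)--(A.8) for an agent drawn at random, and does \eqref{rule} mark the point
at which they become unlikely?

Earlier results do not decide this. For multivariable plants, monotonic
tracking from all initial states with one feedback matrix was characterised in
\cite{NTSF}, and the distribution of modes among outputs was studied in
\cite{GNP}. For a square invertible plant, the condition of \cite{NTSF} needs
$n-p$ minimum-phase zeros. For single-output plants there are state feedback
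designs for special classes \cite{BJ,KB}, and designs and performance limits
for dynamic compensators \cite{DB,WH}. The compensator order needed for
monotonic tracking was determined in \cite{Tag}. A sign constraint on the error
is also a sign constraint on the input of the zero dynamics, which links the
problem to controllability with positive inputs \cite{Bra,EM}. There the
obstructions come from real eigenvalues, but the control horizon is
unrestricted. Under (A.7) only $n$ real modes are available, and for particular
plants this is a real loss (Example~\ref{ex2}).

In this paper we answer the question for agents whose zero dynamics have order
$k$ and independent Gaussian coefficients. By the circular law about half of
the zeros are of minimum phase, so \eqref{rule} requires $k\le(4+o(1))p$. We
prove that the true boundary is
\[
k=(4+o(1))^p .
\]
Below it, with probability tending to one, (A.7)--(A.8) hold at any fixed decay
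rate for every initial state with a prescribed pattern of nonzero error signs.
Above it, from a fixed initial state with nonzero errors and nonzero internal
state, no controller of any kind avoids overshoot while keeping the state
bounded. Thus, at this scale, dynamic and nonlinear controllers gain nothing
over the static feedback of \cite{SA}.

The base $4$ arises because about $\sqrt k$ zeros are real and positive
\cite{EKS}, and each of them forces overshoot with probability $2^{-p}$. The
main work is to show that no combination of zeros forces it appreciably sooner,
although there are about $k/2$ nonminimum-phase zeros, only $n$ modes, and
logarithmically many outputs.

Section~\ref{prelim} collects the facts we need about positive spanning sets
and Gaussian matrices. Section~\ref{form} recalls the controller and states the
problem. Section~\ref{sol} gives a deterministic sufficient condition for
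(A.7)--(A.8), the two probability bounds, and their consequence for networks.
Examples and conclusions follow in Sections~\ref{exs} and~\ref{conc}.

{\bf Notation.} The spectrum of $A$ is $\rho(A)$. We write $\|\cdot\|$ for the
Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.
Inequalities and absolute values of vectors are entrywise, $v^-=\max(-v,0)$,
and $\log^+=\max(\log,0)$. A standard Gaussian matrix or vector has independent
real $N(0,1)$ entries. Throughout, $h=\log k$, and limits are taken as
$k\to\infty$. Implied constants may depend on parameters declared fixed, but
not on $k$ or $p$.

\section{Mathematical Preliminaries}\label{prelim}

The lemmas of this section are proved in the Appendix.

\subsection{Positive spanning sets}

Finitely many vectors $v_l$ \emph{positively span} $\R^k$ if every vector is a
nonnegative combination of them \cite{Dav}. Equivalently, no $q\ne0$ satisfies
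$q^Tv_l\ge0$ for all $l$. The property is preserved by invertible linear maps
and, by compactness of the unit sphere, by small perturbations. When it holds,
every $v\in\R^k$ is a combination with strictly positive coefficients, as one
sees by representing $v-\sum_lv_l$.

\subsection{Gaussian images of ellipsoids}

An \emph{ellipsoid} $\cE\subset\R^k$ is a linear image of a Euclidean unit
ball. We write $\tau(\cE)$ for the sum of the squares of its semi-axes.

\begin{lemma}\label{vec}
If $g\in\R^p$ is standard Gaussian and $\delta,\theta\in(0,1)$, then
\[
\PP(\|g\|\le\delta\sqrt p)\le(\sqrt{\ee}\,\delta)^p,\qquad
\PP(\|g^-\|\le\theta\|g\|)\le2^{-p}\big((1-\theta)^{-1/2}+\sqrt\theta\big)^p .
\]
\end{lemma}

\begin{lemma}\label{net}
Let $T\in\R^{p\times k}$ be standard Gaussian, and let $0<\eta<1\le C_0$. Let
$\cE$ be an ellipsoid with semi-axes at most $C_0$ and $\tau(\cE)\le\eta p$.
There is a deterministic set $\cN\subset\R^k$ of at most
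$(3C_0/\eta)^{\tau(\cE)/\eta^2}$ points with the following property. With
probability at least $1-\ee^{-p/(2\eta)}$, every $x\in\cE$ has a point
$x'\in\cN$ such that
\[
\|x-x'\|\le2\eta,\qquad\|T(x-x')\|\le6\sqrt{\eta p}.
\]
\end{lemma}

\subsection{The spectrum of a Gaussian matrix}

Let $G\in\R^{k\times k}$ be standard Gaussian. Its eigenvalues $z_l$ are almost
surely simple, and $P_l$ denotes the spectral projector of $z_l$.

\begin{lemma}\label{spec}
Fix $K>0$. For large $k$, with probability at least $1-k^{-K}$, we have
$\|G\|\le3\sqrt k$, $\|P_l\|\le k^{K+5}$ for all $l$, and
\begin{equation}\label{crowd}
\sum_{l=1}^k\log^+\frac{R}{1+|z_l-a|}\le5R^2+(K+5)h
\qquad\text{for all }a\in\CC,\ R\ge1 .
\end{equation}
\end{lemma}

A disc of radius comparable to $\sqrt h$ typically holds a number of
eigenvalues comparable to $h$. The next lemma says that the approximate
eigenvectors in the corresponding invariant subspace have effective dimension
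only $o(h)$. This gain is what identifies the base of the threshold.

\begin{lemma}\label{ell}
Fix $K,C_1>0$ and put $R=C_1\sqrt h$. Let $\mu\in\R$ and a set
$\cL\subset\CC$ of at most $k^2$ points be deterministic, and let $M=G+\mu I$.
Let $V_a\subset\CC^k$ be the span of the eigenvectors of $M$ whose eigenvalues
lie within distance $R$ of $a$, and let
\begin{equation}\label{Ea}
\cE_a=\{\operatorname{Re}x:\ x\in V_a,\ \|x\|^2+\|(M-aI)x\|^2\le1\}.
\end{equation}
Then $\cE_a$ is an ellipsoid in the unit ball. For large $k$, with probability
at least $1-2k^{-K}$, the conclusions of Lemma~\ref{spec} hold and
$\max_{a\in\cL}\tau(\cE_a)=O(h/\log h)$.
\end{lemma}

\begin{lemma}\label{real}
With probability $1-o(1)$, the matrix $G$ has at least $\sqrt k/h^5$ positive
eigenvalues whose real unit eigenvectors satisfy $|\ell^T\ell'|\le2h^{-2}$
pairwise.
\end{lemma}

\section{Problem Formulation}\label{form}

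The nonovershooting cooperative output regulation problem of \cite{SA} asks for
a distributed controller for \eqref{sys} under which the closed loop is
asymptotically stable when $w=0$ and, from given initial states, every
component of every $e_i$ tends to zero without changing sign.

\subsection{The distributed controller}

Suppose that the regulator equations
\[
\Pi_iS=A_i\Pi_i+B_i\Gamma_i+E_i,\qquad0=C_{e,i}\Pi_i+H_{e,i}
\]
have solutions. The controller of \cite{SH,SA} is
$u_i=F_i\hat x_i+(\Gamma_i-F_i\Pi_i)\hat w_i$, where the estimates $\hat x_i$
and $\hat w_i$ come from local and distributed observers. Let
$\tilde x_i=x_i-\Pi_iw$, and let $\psi$ collect all estimation errors. As
computed in \cite[Section IV]{SA}, the closed loop has the form
\begin{equation}\label{closed}
\dot{\tilde x}_i=(A_i+B_iF_i)\tilde x_i+\Theta_i\psi,\qquad
e_i=C_{e,i}\tilde x_i,\qquad\dot\psi=A_\psi\psi ,
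\end{equation}
where the matrices $\Theta_i$ are constant and $A_\psi$ does not depend on the
$F_i$. When we refer to this controller we assume, as in \cite{SA}:
\begin{itemize}
\item[(H)] The regulator equations are solvable, and the observer gains can
place $\rho(A_\psi)$ to the left of any vertical line.
\end{itemize}
The second part holds if the pairs used by the local observers are observable
and the communication digraph has a spanning tree rooted at the exosystem.

\subsection{Agents with Gaussian zero dynamics}

Dropping the index $i$, the \emph{nominal system} of an agent is
$\dot x=Ax+Bu$, $e=C_ex$. It is satisfied by $\tilde x_i$, with input
$u_i-\Gamma_iw$. We assume that it has a vector relative degree
$(r_1,\dots,r_p)$ with all $r_j\ge1$, and we write it in the normal form
\cite{Mue}
\begin{equation}\label{nf}
\dot\zeta=Z\zeta+Ye,\qquad
\big(e_1^{(r_1)},\dots,e_p^{(r_p)}\big)^T=Jx+\Delta u .
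\end{equation}
Here $e_j$ is the $j$-th component of $e$, the matrix $\Delta$ is invertible,
and the state $x$ consists of the \emph{internal state} $\zeta\in\R^k$ and the
derivatives $e_j^{(m)}$, $0\le m<r_j$. Thus $n=k+\sum_jr_j$, and the invariant
zeros are the eigenvalues of $Z$. We denote the columns of $Y$ by $Y_j$.

\begin{definition}
An agent has \emph{Gaussian zero dynamics} if the entries of $Z$ and $Y$ are
independent $N(0,1/k)$ variables. The relative degrees, the matrix $J$ and the
invertible matrix $\Delta$ are arbitrary.
\end{definition}

For instance, this is so if $A$ has independent $N(0,1/k)$ entries, and the
same $p=n-k$ state variables are actuated and regulated.

\begin{definition}
Let $\sigma\in\{-1,1\}^p$ and $\alpha>0$. An initial state $x_0$ of \eqref{nf}
\emph{has signs $\sigma$} if $\sigma_je_j(0)>0$ for all $j$.
\begin{enumerate}
\item The agent is \emph{$(\sigma,\alpha)$-regulable} if for every $x_0$ with
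signs $\sigma$ there are a matrix $F$ and a number $c_0>0$ such that the
eigenvalues of $A+BF$ are real, distinct and less than $-\alpha$, and the
response from $x_0$ under $u=Fx$ satisfies
\begin{equation}\label{strict}
\sigma_je_j(t)\ge c_0\,\ee^{\lambda_{\max}t}\quad\text{for all $j$ and }t\ge0,
\qquad\lambda_{\max}=\max\rho(A+BF).
\end{equation}
\item A state $x_0$ with signs $\sigma$ is \emph{obstructed} if no locally
integrable input keeps $x$ bounded and $\sigma_je_j(t)\ge0$ for all $j$ and
$t\ge0$.
\end{enumerate}
\end{definition}

Regulability implies (A.7)--(A.8) for every initial state with signs $\sigma$.
As in \cite{SA}, the matrix $F$ may depend on that state. We ask for
\eqref{strict}, rather than mere positivity, because the estimation error in
\eqref{closed} can excite the slowest mode of $A_i+B_iF_i$ however fast the
observers are.

\begin{problem}\label{prob}
For agents with Gaussian zero dynamics, find the probabilities of regulability
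and of obstruction in terms of $k$ and $p$. Deduce when the controller of
\cite{SA} is available to all $N$ agents.
\end{problem}

\section{Problem Solution}\label{sol}

We begin with a deterministic criterion. In contrast to \cite{SN}, we hide no
modes, and we allow all $n$ of them to appear in every output.

\begin{theorem}\label{det}
Let $\alpha>0$ and $r=\max_jr_j$, and suppose that $Z_\alpha=Z+\alpha I$ is
invertible. If the vectors
\begin{equation}\label{krylov}
\sigma_jZ_\alpha^mY_j,\qquad1\le j\le p,\quad0\le m<n-r,
\end{equation}
positively span $\R^k$, then the agent \eqref{nf} is
$(\sigma,\alpha)$-regulable.
\end{theorem}

\pf Replacing $e_j$ by $\sigma_je_j$, we may take all $\sigma_j=1$. Fix $x_0$
with $e(0)>0$, and let $\zeta_0$ be its internal state.

First we select the eigenvalues. For $1\le m\le r_j$ put
\[
\beta_{m,j}=\Big[\prod_{l<m}\Big(\frac d{dt}-\lambda_l\Big)e_j\Big](0).
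\]
These numbers depend only on $x_0$ and the $\lambda_l$. We have
$\beta_{1,j}>0$, and $\beta_{m+1,j}$ equals $-\lambda_m\beta_{m,j}$ plus a term
depending only on $x_0$ and $\lambda_1,\dots,\lambda_{m-1}$. As in \cite{KB},
we can therefore choose $\lambda_1,\dots,\lambda_r$ successively, each
sufficiently negative, so that all $\beta_{m,j}$ are positive. Put
$\Omega_m=\prod_{l\le m}(Z-\lambda_lI)^{-1}$. If
$\lambda_{r+1}=\dots=\lambda_n=-\alpha$, then
\[
\Omega_mY_j=\big(\Omega_rZ_\alpha^{r-n}\big)Z_\alpha^{n-m}Y_j,\qquad r<m\le n,
\]
and these vectors positively span $\R^k$. Hence there is a nonempty open set
$\mathcal U\subset(-\infty,-\alpha)^n$ of tuples with distinct entries outside
$\rho(Z)$, on which all $\beta_{m,j}$ are positive and the vectors
$\Omega_mY_j$, $r<m\le n$, positively span $\R^k$.

The pair $(Z,Y)$ is controllable because the vectors \eqref{krylov} span
$\R^k$. By the eigenvector test applied to \eqref{nf}, so is $(A,B)$. The
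matrices $F$ for which $\rho(A+BF)$ is a tuple in $\mathcal U$ thus form a
nonempty open set. Moreover, $x_0$ is a cyclic vector of $A+BF$ for some $F$,
by the following argument from \cite{Hau}. Start with $a_1=x_0$, and choose
$a_{m+1}\in Aa_m+\operatorname{im}B$ outside the span of $a_1,\dots,a_m$ for as
long as possible. The final span contains $\operatorname{im}B$ and is
$A$-invariant, so it is $\R^n$, and some $F$ satisfies $(A+BF)a_m=a_{m+1}$ for
$m<n$. Cyclicity is the nonvanishing of a polynomial in $F$, so it holds on a
dense set. We fix $F_0$ such that $x_0$ is cyclic for $A+BF_0$ and the
eigenvalues $(\lambda_1,\dots,\lambda_n)$ of $A+BF_0$ lie in $\mathcal U$.

Next we parametrise the trajectories with these exponents. Let $\phi_m\ge0$ be
the convolution on $[0,\infty)$ of $\ee^{\lambda_1t},\dots,\ee^{\lambda_mt}$.
For $b=(b_1,\dots,b_n)\in(\R^p)^n$ set
\[
e(t)=\sum_{m=1}^n\phi_m(t)b_m=\sum_{l=1}^n\ee^{\lambda_lt}c_l,\qquad
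\zeta(t)=\sum_{l=1}^n\ee^{\lambda_lt}(\lambda_lI-Z)^{-1}Yc_l .
\]
The first equation in \eqref{nf} holds, and the second determines $u$. We
obtain a trajectory $x=\sum_l\ee^{\lambda_lt}v_l$,
$u=\sum_l\ee^{\lambda_lt}g_l$, where $v_l$ and $g_l$ are linear in $b$ and
$Av_l+Bg_l=\lambda_lv_l$. Since $b\mapsto(c_l)$ is invertible, every trajectory
with these exponents arises in this way.

Applying $\prod_{l<m}(d/dt-\lambda_l)$ to $e$ and setting $t=0$ gives $b_m$.
Also, taking Laplace transforms gives
$\sum_l(s-\lambda_l)^{-1}c_l=\sum_m\prod_{l\le m}(s-\lambda_l)^{-1}b_m$.
Substitute $Z$ for $s$ in the $j$-th component, apply the result to $Y_j$, and
sum over $j$. This gives $\zeta(0)=-\sum_m\Omega_mYb_m$. Hence $x(0)=x_0$ if
and only if
\begin{equation}\label{lp}
b_{m,j}=\beta_{m,j}\quad(m\le r_j),\qquad\sum_{m=1}^n\Omega_mYb_m=-\zeta_0 .
\end{equation}
These equations have a solution $b^+$ with all entries positive: take
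$b_{m,j}=1$ for $r_j<m\le r$, and obtain the entries with $m>r$ from positive
spanning.

The trajectory of $A+BF_0$ from $x_0$ gives another solution $b^0$ of
\eqref{lp}, and for it $\det[v_1,\dots,v_n]\ne0$ by cyclicity. This determinant
is a nonzero polynomial on the line through $b^+$ and $b^0$. So some solution
$b$ near $b^+$ has positive entries and independent vectors $v_l$. Following
Moore \cite{Moo}, define $F$ by $Fv_l=g_l$. Then $A+BF$ has eigenvalues
$\lambda_l$, and its response from $x_0$ satisfies
\[
e_j(t)\ge b_{1,j}\,\ee^{\lambda_1t}+b_{n,j}\,\phi_n(t).
\]
The first term is always positive, and $\ee^{-\lambda_{\max}t}\phi_n(t)$ has a
positive limit. This proves \eqref{strict}.
\epf

Once the eigenvalues are chosen, finding a positive solution of \eqref{lp} is a
linear feasibility problem. Our main result shows how rarely the criterion
fails.

\begin{theorem}\label{main}
Fix $\alpha,\epsilon,K>0$. For all sufficiently large $k$, every $p$ and every
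$\sigma\in\{-1,1\}^p$, an agent with Gaussian zero dynamics is
$(\sigma,\alpha)$-regulable with probability at least
\[
1-k^{1/2+\epsilon}\,2^{-p}-k^{-K}.
\]
\end{theorem}

\pf Put $G=\sqrt k\,Z^T$ and $M=G+\alpha\sqrt k\,I$, and let $T$ have rows
$\sqrt k\,\sigma_jY_j^T$. Then $G$ and $T$ are independent and standard
Gaussian. The matrix $Z_\alpha$ is almost surely invertible, and $n-r\ge k$. By
Theorem~\ref{det}, it suffices to bound the probability that some
$q\in\R^k\setminus\{0\}$ satisfies
\begin{equation}\label{dual}
TM^mq\ge0,\qquad0\le m<k .
\end{equation}
We may assume that $\epsilon\le1$, and that $p\ge h/2$, since otherwise the
claim is empty. Let $p_0=\lceil(K+2)\log_2k\rceil$. We prove the bound
$k^{1/2+\epsilon}2^{-p}+\frac12k^{-K}$ for $h/2\le p\le p_0$. At $p=p_0$ this
is at most $k^{-K}$, and larger $p$ follow by discarding rows of $T$.

\emph{Step 1: the matrix $M$.} Define
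\[
\beta=3+\alpha,\quad c=\frac1{20\beta^2},\quad
C_1=\sqrt{(2K+20)/c},\quad C_0=\sqrt{\ee/c}+4,\quad R=C_1\sqrt h .
\]
Let $\cL$ consist of the points of $\mathbb Z+\ii\mathbb Z$ of modulus at most
$2\beta\sqrt k+1$. It has $O(k)$ points, of which $O(\sqrt k)$ are real. In
this proof $z_l$ denotes the eigenvalues of $M$, whose spectral projectors
$P_l$ are those of $G$. By Lemma~\ref{ell}, outside an event of probability
$2k^{-K-1}$,
\begin{equation}\label{good}
\|M\|\le\beta\sqrt k,\qquad\max_l\|P_l\|\le k^{K+6},\qquad
\max_{a\in\cL}\tau(\cE_a)=O(h/\log h).
\end{equation}
We fix such an $M$. From now on, probabilities refer to $T$.

\emph{Step 2: localisation.} For any $q\in\R^k\setminus\{0\}$ and $s\in\CC$,
define
\[
Q(s)=\ee^{-c|s|^2/2}\,\ee^{c\bar sM}q,\qquad
Q_k(s)=\ee^{-c|s|^2/2}\sum_{m<k}\frac{(c\bar s)^m}{m!}M^mq .
\]
Since $Q(s)\to0$ as $|s|\to\infty$, we can multiply $q$ by a positive number so
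that $\max_s\|Q(s)\|=1$. Let the maximum be attained at $s_*$. Then
$\|q\|=\|Q(0)\|\le1$, so $1\le\exp(c|s_*|\|M\|-c|s_*|^2/2)$ and
$|s_*|\le2\beta\sqrt k$.

Let $|s|\le2\beta\sqrt k$, and let $a\in\cL$ satisfy $|s-a|\le1$. We claim that
\begin{equation}\label{loc}
\operatorname{Re}Q_k(s)\text{ and }\operatorname{Im}Q_k(s)
\text{ lie within distance $1/k$ of }C_0\cE_a .
\end{equation}
Indeed, $c|s|\|M\|\le k/10$, and so
\begin{equation}\label{tail}
\|Q(s)-Q_k(s)\|\le\sum_{m\ge k}(\ee/10)^m\le2^{-k}.
\end{equation}
From $P_lQ(s)=\exp(c\bar sz_l-c|s|^2/2)P_lq$ we obtain
\[
\|P_lQ(s)\|=\ee^{-c|s-z_l|^2/2}\|P_lQ(z_l)\|\le k^{K+6}\ee^{-c|s-z_l|^2/2}.
\]
Therefore $x=\sum_{|z_l-a|\le R}P_lQ(s)\in V_a$ satisfies
\[
\|Q(s)-x\|\le k^{K+7}\ee^{-c(R-1)^2/2}\le k^{-2}
\]
for large $k$. Next, the entire function $\Psi(u)=\ee^{cu(M-sI)}Q(s)$ satisfies
\[
\|\Psi(u)\|=\ee^{c|u|^2/2}\|Q(s+\bar u)\|\le\ee^{c|u|^2/2}.
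\]
Cauchy's estimate for $\Psi'(0)$ on the circle $|u|=c^{-1/2}$ gives
$\|(M-sI)Q(s)\|\le\sqrt{\ee/c}$. It follows that $\|x\|\le2$ and
$\|(M-aI)x\|\le\sqrt{\ee/c}+2$. Thus $\operatorname{Re}x$ and
$\operatorname{Im}x=\operatorname{Re}(-\ii x)$ belong to $C_0\cE_a$, which
proves \eqref{loc}.

\emph{Step 3: the matrix $T$.} Since $p_0=O(h)$, we can fix $\theta\in(0,1)$
such that $((1-\theta)^{-1/2}+\sqrt\theta)^{p_0}\le k^{\epsilon/2}$ for large
$k$. Put $\delta=\ee^{-2K-5}$ and $\omega=\theta\delta/8$, and fix $\eta>0$
with $7\sqrt\eta\le\omega$ and $4\eta(K+2)\le1$. By \eqref{good},
Lemma~\ref{net} applies to each $C_0\cE_a$ for large $k$. It gives sets
$\cN_a$, depending only on $M$, with at most $\exp(O(h/\log h))=k^{o(1)}$
points. Consider the following events.
\begin{itemize}
\item[(a)] $\|T\|\le3\sqrt k$, and the conclusion of Lemma~\ref{net} holds for
all $a\in\cL$.
\item[(b)] $\|Tx'\|\ge\delta\sqrt p\,\|x'\|$ for all $a\in\cL$ and
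$x'\in\cN_a$.
\item[(c)] $\|(Tx')^-\|>\theta\|Tx'\|$ for all \emph{real} $a\in\cL$ and all
nonzero $x'\in\cN_a$.
\end{itemize}
As $p\ge h/2$, both $\ee^{-p/(2\eta)}$ and $(\sqrt{\ee}\,\delta)^p$ are at most
$k^{-K-2}$. Also $\PP(\|T\|>3\sqrt k)\le\ee^{-k/2}$. By Lemmas~\ref{vec}
and~\ref{net}, the probability that (a) or (b) fails is at most
$k^{-K-1+o(1)}$. By Lemma~\ref{vec}, the probability that (c) fails is at most
$k^{1/2+\epsilon/2+o(1)}2^{-p}$. Together with Step~1, these probabilities are
within the required bound.

\emph{Step 4: exclusion of \eqref{dual}.} Suppose that (a)--(c) hold and that
$q\ne0$ satisfies \eqref{dual}. Normalise $q$ as in Step~2. By \eqref{loc} and
(a), the real or imaginary part $v$ of $Q_k(s)$ has a point $x'\in\cN_a$ with
\begin{equation}\label{approx}
\|v-x'\|\le2\eta+1/k,\qquad
\|T(v-x')\|\le6\sqrt{\eta p}+3/\sqrt k\le\omega\sqrt p .
\end{equation}
At $s=s_*$ one of the two parts has norm at least $0.7$, by \eqref{tail}. Its
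point $x'$ has norm at least $1/2$, so (b) and \eqref{approx} give
\[
\|TQ_k(s_*)\|\ge(\delta/2-\omega)\sqrt p .
\]
Now we use the sign condition. By \eqref{dual} and the triangle inequality,
\[
TQ_k(|s_*|)\ge|TQ_k(s_*)|\ge0 .
\]
Apply \eqref{approx} to the real vector $v=Q_k(|s_*|)$, with a real lattice
point $a$. The resulting $x'$ satisfies
\[
\|Tx'\|\ge(\delta/2-2\omega)\sqrt p\ge\delta\sqrt p/4,\qquad
\|(Tx')^-\|\le\omega\sqrt p=\theta\delta\sqrt p/8 .
\]
This contradicts (c).
\epf

The factor $k^{1/2}2^{-p}$ cannot be improved by a power of $k$, even if
arbitrary inputs are allowed.

\begin{theorem}\label{conv}
Fix $\epsilon\in(0,1)$. For all sufficiently large $k$ and every $p$, consider
an agent with Gaussian zero dynamics and a deterministic initial state $x_0$ of
\eqref{nf} with $\zeta_0\ne0$ and all $e_j(0)\ne0$. Then $x_0$ is obstructed
with probability at least
\[
(1-\epsilon)\min\{1,\ k^{1/2-\epsilon}\,2^{-p}\}.
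\]
\end{theorem}

\pf Let $x_0$ have signs $\sigma$. Suppose that some $\ell\in\R^k$ and $z>0$
satisfy
\begin{equation}\label{obs}
\ell^TZ=z\ell^T,\qquad\ell^T\zeta_0>0,\qquad
\sigma_j\ell^TY_j>0\quad(1\le j\le p).
\end{equation}
This is the classical obstruction to control with positive inputs \cite{Bra}.
If $\sigma_je_j(t)\ge0$ for all $j$ and $t$, then
$\frac d{dt}\ell^T\zeta\ge z\,\ell^T\zeta$, so $\zeta$ is unbounded. It
therefore suffices to bound the probability of \eqref{obs} from below.

For orthogonal $O$, the pair $(OZO^T,OY)$ has the law of $(Z,Y)$. Hence this
probability is the same for all $\zeta_0\ne0$, and we may replace $\zeta_0$ by
an independent standard Gaussian vector. Condition on a matrix $G=\sqrt k\,Z^T$
for which the conclusion of Lemma~\ref{real} holds. Let $\ell_1,\dots,\ell_d$
be the eigenvectors it provides, so that $\sqrt k/h^5\le d\le k$. Let $X$ count
those that satisfy the $p+1$ inequalities in \eqref{obs}. Its conditional mean
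is $\mu=d\,2^{-p-1}$.

For two of these eigenvectors and a standard Gaussian vector $g$,
\[
\PP(\ell^Tg>0,\ \ell'^{\,T}g>0)=\frac14+\frac{\arcsin(\ell^T\ell')}{2\pi}
\le\frac{1+2h^{-2}}4 .
\]
Thus $\EE X^2\le\mu+\mu^2\kappa$ with $\kappa=(1+2h^{-2})^{p+1}$, and the
Cauchy--Schwarz inequality gives $\PP(X>0)\ge\mu/(1+\mu\kappa)$. If
$p\le h^{3/2}$, then $\kappa=1+o(1)$. Otherwise
$\mu\kappa\le k(2/3)^p=o(1)$. In both cases
\[
\PP(X>0)\ge(1-o(1))\frac{\mu}{1+\mu}.
\]
Finally, put $t=k^{1/2-\epsilon}2^{-p}$. Then $\mu\ge k^{\epsilon/2}t$ for
large $k$, so
$\mu/(1+\mu)\ge t/(t+k^{-\epsilon/2})\ge(1-o(1))\min\{1,t\}$.
\epf

We now return to the network and complete the solution of Problem~\ref{prob}.

\begin{theorem}\label{netw}
Fix $\alpha,\epsilon,K>0$. Consider $N\le k^K$ agents \eqref{sys} with
independent Gaussian zero dynamics of order $k\to\infty$, and assume (H).
\begin{enumerate}
\item Let $2^p\ge Nk^{1/2+\epsilon}$, and prescribe a deterministic sign vector
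for each agent. With probability tending to one, the following holds for all
initial states $x_i(0)$, $w(0)$ at which the errors $e_i(0)$ have these signs.
There are matrices $F_i$ satisfying (A.7)--(A.8), with eigenvalues less than
$-\alpha$, and there are observer gains, such that the distributed controller
achieves nonovershooting cooperative output regulation whenever $\psi(0)$ is
sufficiently small.
\item Let $2^p\le Nk^{1/2-\epsilon}$, and let each $\tilde x_i(0)$ be a
deterministic state as in Theorem~\ref{conv}. With probability tending to one,
every choice of inputs that keeps all $\tilde x_i$ bounded makes some error
component of some agent change sign.
\end{enumerate}
\end{theorem}

\pf For the first part, apply Theorem~\ref{main} with $\epsilon/2$ and $K+1$.
All agents are regulable outside an event of probability
$k^{-\epsilon/2}+k^{-1}$. Choose $F_i$ so that \eqref{strict} holds from
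$\tilde x_i(0)$, with largest eigenvalue $\lambda_{\max,i}$. Choose the
observer gains so that $\rho(A_\psi)$ lies strictly to the left of every
$\rho(A_i+B_iF_i)$. Then \eqref{closed} is asymptotically stable, and $e_i(t)$
differs from the nominal response by
\[
\int_0^tC_{e,i}\,\ee^{(A_i+B_iF_i)(t-t')}\Theta_i\,
\ee^{A_\psi t'}\psi(0)\,dt' .
\]
Since $A_i+B_iF_i$ is diagonalisable, the norm of this integral is at most
$\|\psi(0)\|\,\ee^{\lambda_{\max,i}t}$ times a number independent of $t$ and
$\psi(0)$. By \eqref{strict}, no sign changes when $\psi(0)$ is small enough.

For the second part, apply Theorem~\ref{conv} with any
$\epsilon'\le\min\{\epsilon,1\}/2$. The initial states are obstructed
independently, each with probability at least
$(1-\epsilon')\min\{1,k^{\epsilon/2}/N\}$. The probability that none is
obstructed is at most $\max\{\epsilon',\exp(-k^{\epsilon/2}/2)\}$, and
$\epsilon'$ can be taken arbitrarily small.
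\epf

\begin{remark}
Each $F_i$ is found from the model and the nominal initial state of agent $i$
alone, so the design needs no more global information than that of \cite{SA}.
Two restrictions should be noted. In Theorem~\ref{main} the signs are fixed
before the agent is drawn. This is necessary, since any positive zero satisfies
\eqref{obs} for some choice of signs and of $\zeta_0$, almost surely. In
Theorem~\ref{conv} the nominal initial state does not depend on the agent. This
covers deterministic $x_i(0)$ with $w(0)=0$. It does not cover a step response
from rest, where $\tilde x_i(0)=-\Pi_iw(0)$ depends on the agent.
Theorem~\ref{main} allows such dependence.
\end{remark}

\section{Examples}\label{exs}

The first example shows that Theorem~\ref{det} can succeed with two outputs and
any number of nonminimum-phase zeros.

\begin{example}
Let $p=2$, $r_1=r_2=1$, and
\[
Z=\operatorname{diag}(1,\dots,k),\qquad Y_1=(1,\dots,1)^T,\qquad
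Y_2=-(Z+2I)Y_1 .
\]
Here $k_-=0$ and $n=k+2$, so \eqref{rule} fails for $k\ge5$. With $\alpha=1$ we
have
\[
-Z_\alpha^mY_1=Z_\alpha^{m+1}Y_1+Z_\alpha^mY_2,\qquad0\le m<k .
\]
The vectors $Z_\alpha^mY_1$, $0\le m<k$, form a basis. For $\sigma=(1,1)$, the
cone generated by \eqref{krylov} contains this basis and its negative. Hence
the agent is $(\sigma,1)$-regulable, and it remains so under small changes of
$Z$ and $Y$. For $\sigma=(1,-1)$, condition \eqref{obs} shows that a state with
these signs is obstructed as soon as $\zeta_0$ has a positive entry.
\end{example}

The second example shows that (A.7)--(A.8) can fail at a state that is not
obstructed. The agreement between Theorems~\ref{main} and~\ref{conv} is
therefore a property of typical agents, and not of all agents.

\begin{example}\label{ex2}
Let $p=r_1=1$, identify $\R^2$ with $\CC$, and take
$\dot\zeta=(1+\ii\omega)\zeta+e$ with $\omega>0$, $\zeta_0=1$ and $e(0)=1$. For
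bounded $e$ with Laplace transform $\hat e$, the internal state is bounded
exactly when $\hat e(1+\ii\omega)=-1$. As $\ee^{-\ii\omega t}$ takes every
direction, a smooth, nonnegative and compactly supported $e$ with $e(0)=1$
achieves this. So the state is not obstructed.

Under (A.7)--(A.8), however, $e\ge0$ and $\hat e=f/g$, where $\deg f\le2$ and
$g$ is a cubic with negative roots. On $[1,2]$ we have
$0<\hat e(s)\le\hat e(1)$ and $1\le g(s)/g(1)\le8$. Thus $0<f(s)/f(1)\le8$
there, which bounds the coefficients of $f/f(1)$ by an absolute constant. It
follows that $\hat e(1+\ii\omega)/\hat e(1)\to1$ as $\omega\to0$, uniformly
over all such feedbacks. For small $\omega$ this excludes
$\hat e(1+\ii\omega)=-1$.
\end{example}

\section{Conclusion}\label{conc}

We have determined when the standing hypothesis of nonovershooting cooperative
output regulation holds for square agents with Gaussian zero dynamics. For one
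agent, the tolerable number of zeros grows like $4^p$, whereas \eqref{rule}
suggests $4p$. A network of polynomially many independent agents needs
$\log_2N$ further input-output channels per agent, up to $o(\log k)$. Static
feedback with real eigenvalues attains the same threshold as arbitrary inputs.

The probability bounds are asymptotic and leave a factor $k^{o(1)}$
undetermined. They concern existence only. We have not bounded the feedback
gains, the size of the transient, or the admissible estimation error, and these
may be unfavourable for large $k$.

\section{Appendix}

\noindent\underline{Proof of Lemma \ref{vec}}:
The first bound follows from the Chernoff bound
$(\delta^2\ee^{1-\delta^2})^{p/2}$ for a chi-squared variable. By Markov's
inequality, the second probability is at most
\[
\EE\exp\Big(\frac{\theta^2\|g\|^2-\|g^-\|^2}{2\theta}\Big)
=2^{-p}\Big((1-\theta)^{-1/2}+(1-\theta+\theta^{-1})^{-1/2}\Big)^p ,
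\]
and the last term in the bracket is at most $\sqrt\theta$.
\epf

\noindent\underline{Proof of Lemma \ref{net}}:
The semi-axes longer than $\eta$ span a subspace $U$ of dimension at most
$\tau(\cE)/\eta^2$. Let $\cN$ be an $\eta$-net of the ball of radius $C_0$ in
$U$, with at most $(3C_0/\eta)^{\dim U}$ points. Let $\cE'$ be obtained from
$\cE$ by shortening those semi-axes to $\eta$. It is the image of the unit ball
under a matrix $D$ with $\|D\|\le\eta$ and $\|D\|_F^2\le\eta p$. Given
$x\in\cE$, choose $x'\in\cN$ within $\eta$ of its projection on $U$. The
components of $x-x'$ in $U$ and $U^\perp$ both lie in $\cE'$, so
$x-x'\in2\cE'$.

The Chevet--Gordon inequality \cite[Proposition 10.1]{HMT} gives
$\EE\|TD\|\le\sqrt p\,\|D\|+\|D\|_F\le2\sqrt{\eta p}$. An $\eta$-Lipschitz
function of $T$ exceeds its mean by $t$ with probability at most
$\ee^{-t^2/(2\eta^2)}$ \cite[Proposition 10.3]{HMT}. Taking $t=\sqrt{\eta p}$
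gives $\|TD\|\le3\sqrt{\eta p}$ with the stated probability.
\epf

The remaining proofs use two consequences of Edelman's computation of the
eigenvalue law of $G$ \cite[Sections 5 and 6]{Ede}.

\emph{The characteristic polynomial.} For a monic real polynomial $f$, let
$W(f)$ be the product of $\varpi(z)$ over its roots, where
\[
\varpi(x+\ii y)=\big(\ee^{y^2-x^2}\operatorname{erfc}(\sqrt2\,|y|)\big)^{1/2}.
\]
Let $\chi(s)=\det(sI-G)$. On the set where there are $d$ conjugate pairs, the
ordered eigenvalues have density
\[
\gamma_k^{-1}\,2^d\prod_{l<l'}|z_l-z_{l'}|\;W(\chi),\qquad
\gamma_k=2^{k(k+1)/4}\prod_{l=1}^k\Gamma(l/2).
\]
The factor $2^d\prod|z_l-z_{l'}|$ is the Jacobian from roots to coefficients.
So the coefficients of $\chi$ have density $W(\chi)/\gamma_k$. Let $f$ be a
monic real quadratic with roots $z,z'$, and let $g$ be monic and real of degree
$k-2$. The map $(f,g)\mapsto fg$ has as its Jacobian the absolute resultant
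$|g(z)g(z')|$. Summing over the monic real quadratic factors of $\chi$, we
obtain for bounded measurable $\Phi$
\begin{equation}\label{factor}
\EE\sum_{f\mid\chi}\Phi(f,\chi/f)
=\frac1{\gamma_k}\iint\Phi(f,g)\,W(f)W(g)\,|g(z)g(z')|\,df\,dg .
\end{equation}

\emph{Departure from normality.} For a set $\cS$ of eigenvalues, restrict $G$
to the span of their eigenvectors. Let $\nu(\cS)^2$ be the squared Frobenius
norm of the restriction minus $\sum_{z\in\cS}|z|^2$. Then $\nu(\cS)$ is the
Frobenius norm of the strictly upper triangular part of a complex Schur form of
the restriction. So it increases with $\cS$ and is unchanged by shifts of $G$.
Suppose that $\cS$ has $d$ elements, is closed under conjugation, and is a
measurable function of $\rho(G)$. We claim that
\begin{equation}\label{dep}
\PP\big(\nu(\cS)^2>2d^2+h^2\ \big|\ \rho(G)\big)\le\ee^{-h^2/4}.
\end{equation}

To see this, take a real Schur form of $G$ with the blocks of $\cS$ first. A
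pair $x\pm\ii y$ has a block
$\left[\begin{smallmatrix}x&b\\-b'&x\end{smallmatrix}\right]$ with $bb'=y^2$
and $t=b-b'\ge0$. By \cite{Ede}, the Jacobian of the decomposition is a
constant times the product of the numbers $t$ and of the distances between
eigenvalues in different blocks. These distances come from the Sylvester
operators of pairs of blocks, and the order of the blocks plays no role. Also
$db\,db'=2y(t^2+4y^2)^{-1/2}dy\,dt$. Finally, $\|G\|_F^2$ is the sum of the
$|z_l|^2$, the $t^2$, and the squares of the entries above the blocks.

Given $\rho(G)$, these entries and the numbers $t$ are therefore independent.
The entries are $N(0,1)$, and each $t$ has density proportional to
$t\,\ee^{-t^2/2}(t^2+4y^2)^{-1/2}$. The last factor decreases in $t$, so $t^2$
is stochastically dominated by a chi-squared variable with two degrees of
freedom. Now $\nu(\cS)^2$ is the sum of the squares of those variables that
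belong to the leading $d\times d$ submatrix. It is thus dominated by a
chi-squared variable with $d^2$ degrees of freedom. Hence
$\EE[\ee^{\nu(\cS)^2/4}\mid\rho(G)]\le2^{d^2/2}$, and \eqref{dep} follows from
Markov's inequality.

\medskip
\noindent\underline{Proof of Lemma \ref{spec}}:
The Gaussian inequalities quoted above give
$\PP(\|G\|>3\sqrt k)\le\ee^{-k/2}$. By \cite[Theorem 1.7]{BGKS}, applied to a
perturbation of the zero matrix, $G$ has an eigenvector matrix with condition
number $O(\epsilon_1^{-1}k^3\sqrt{\log(1/\epsilon_2)})$ outside an event of
probability
\[
2\epsilon_1+O\big(k^{14/5}\epsilon_2^{3/5}\big)+2\PP(\|G\|>4\sqrt k).
\]
Taking $\epsilon_1=k^{-K-1}$ and $\epsilon_2=\ee^{-k}$ bounds the projectors as
stated, outside an event of probability $O(k^{-K-1})$.

For \eqref{crowd} we resample a quadratic factor. This is in the spirit of the
one-particle arguments used for Coulomb gases \cite{Ame}. Put
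\[
m(g)=\max_{z\in\CC}|g(z)|\ee^{-|z|^2/2},\qquad
I(g)=\int W(f)|g(z)g(z')|\,df .
\]
Let the maximum be attained at $z_*$, with $\operatorname{Im}z_*\ge0$. The
entire function $u\mapsto g(z_*+u)\ee^{-\bar z_*u-|z_*|^2/2}$ has modulus
$m(g)$ at $0$, and modulus at most $m(g)\ee^{|u|^2/2}$ everywhere. By Cauchy's
estimate, $|g(z)|\ee^{-|z|^2/2}\ge m(g)/2$ on a disc about $z_*$ whose radius
is an absolute constant. For $f$ with roots $x\pm\ii y$, $y>0$, we have
$df=4y\,dx\,dy$. The standard bounds on $\operatorname{erfc}$ give
\[
\varpi(z)\le\ee^{-|z|^2/2},\qquad
y\,\varpi(z)^2\ge c'\min(y,1)\,\ee^{-|z|^2}
\]
with an absolute constant $c'>0$. Integrating over the upper half of the disc
gives $m(g)^2=O(I(g))$.

Call $(f,g)$ \emph{bad} if both roots of $f$ have modulus at most $3\sqrt k$
and one of them satisfies $|g(z)|\ee^{-|z|^2/2}\le k^{-K-5}m(g)$. Such $f$
occupy a volume $O(k^{3/2})$, so they contribute at most a fraction
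$O(k^{-K-7/2})$ of $I(g)$. Since $\chi$ has at most $k^2$ quadratic factors,
\eqref{factor} shows that the expected number of bad factorisations is
$O(k^{-K-3/2})$.

Suppose that there is none and that $\|G\|\le3\sqrt k$. Let $\chi=fg$ and
$f(z)=0$. The mean of $|z+u|^2/2$ over the circle $|u|=2R$ is $|z|^2/2+2R^2$,
so Jensen's formula gives
\begin{equation}\label{jensen}
\sum_{g(z_l)=0}\log^+\frac{2R}{|z_l-z|}\le2R^2+(K+5)h .
\end{equation}
All eigenvalues, with at most one exception, are roots of real quadratic
factors. Given $a$, choose among them the eigenvalue $z$ nearest to $a$. The
others satisfy $|z_l-z|\le2|z_l-a|$. Hence \eqref{jensen} bounds the sum of all
but at most three terms of \eqref{crowd}. Those terms contribute at most
$3\log R\le3R^2$.
\epf

\noindent\underline{Proof of Lemma \ref{ell}}:
Let $d=\dim V_a$, let $X$ be the restriction of $M-aI$ to $V_a$, and let
$t_1,\dots,t_d\ge1$ be the eigenvalues of $I+X^*X$. The vectors $x$ in
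\eqref{Ea} form the image of the unit ball of $\CC^d$ under a matrix $D$ with
singular values $t_l^{-1/2}$. So $\cE_a$ is the image of the unit ball of
$\R^{2d}$ under $[\operatorname{Re}D,\,-\operatorname{Im}D]$, and
$\tau(\cE_a)=\|D\|_F^2=\sum_l1/t_l$.

For each $a\in\cL$, apply \eqref{dep} to the eigenvalues of $M$ within distance
$R$ of $a$ or of $\bar a$. With probability at least
$1-k^{-K}-k^2\ee^{-h^2/4}$, all these bounds and the conclusions of
Lemma~\ref{spec} hold. Note that \eqref{crowd} is invariant under shifts. With
radius $4R$, each eigenvalue within distance $R$ of $a$ contributes at least
$\log2$ to it. Hence $d=O(h)$, and
\[
\|X\|_F^2\le dR^2+8d^2+h^2=O(h^2).
\]
Let $\xi_l$ be the eigenvalues of $X$. Weyl's inequality gives
$\prod_lt_l\ge\prod_l(1+|\xi_l|^2)$, and therefore
\[
\sum_l\Big(\frac{t_l}{R^2}-1+\log\frac{R^2}{t_l}\Big)
\le\frac{d+\|X\|_F^2}{R^2}+d\log2+2\sum_l\log^+\frac R{1+|\xi_l|}=O(h),
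\]
by \eqref{crowd} again. Every term on the left is nonnegative, and it is at
least $\log R-1$ when $t_l\le R$. So $t_l\le R$ for only $O(h/\log h)$ indices.
Each of them contributes at most $1$ to $\tau(\cE_a)$. The others contribute at
most $d/R=O(\sqrt h)$ in total.
\epf

\noindent\underline{Proof of Lemma \ref{real}}:
For even $k$, much finer counts of real eigenvalues are known \cite{FS}. The
following argument covers all $k$. It uses the signs of the characteristic
polynomial, as in Tribe and Zaboronski \cite{TZ}.

Let $m=\lfloor\sqrt k/(2h^3)\rfloor$. For $0\le j\le m$ put $x_j=jh^3$ and
$\varsigma_j=\sgn\chi(x_j)$, and write
$\kappa_{ab}=\EE\,\varsigma_a\varsigma_b$. For $a<b$, the number
$(\varsigma_b-\varsigma_a)/2$ is the sum of $\sgn\chi'$ over the roots in
$(x_a,x_b)$. If $\chi(s)=(s-x)(s-x')g(s)$ with $x<x'$, then
\[
\sgn(\chi'(x)\chi'(x'))=-\sgn(g(x)g(x')),\qquad df=(x'-x)\,dx\,dx' .
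\]
The duplication formula gives $\gamma_k/\gamma_{k-2}=2\sqrt{2\pi}\,(k-2)!$.
Expansion in principal minors, which are orthogonal random variables, gives
\[
\frac1{\gamma_{k-2}}\int g(x)g(x')W(g)\,dg
=(k-2)!\sum_{l\le k-2}\frac{(xx')^l}{l!}.
\]
Thus, for $a<b<c$, formula \eqref{factor} yields
\[
\EE(\varsigma_b-\varsigma_a)(\varsigma_c-\varsigma_b)
=-\sqrt{\frac2\pi}\int_{x_a}^{x_b}\!\!\int_{x_b}^{x_c}(x'-x)\,
\ee^{-(x^2+x'^2)/2}\sum_{l\le k-2}\frac{(xx')^l}{l!}\,dx'\,dx .
\]
As $0\le xx'\le k/4$, the sum equals $\ee^{xx'}$ up to a relative error that is
exponentially small in $k$. Both intervals have length at least $h^3$. So the
right side is
\[
-\sqrt{2/\pi}\int_0^\infty u^2\ee^{-u^2/2}\,du+O(1/k)=-1+O(1/k).
\]
The left side is $\kappa_{ab}+\kappa_{bc}-\kappa_{ac}-1$. Taking $a=0$, we
obtain
\begin{equation}\label{add}
\kappa_{bc}=\kappa_{0c}-\kappa_{0b}+O(1/k),\qquad1\le b<c\le m .
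\end{equation}

Let $L=\lceil h\rceil$, and let
$U_j=\varsigma_{j+1}+\dots+\varsigma_{j+L}$ for $0\le j\le m-L$. For
$1\le l<l'\le L$, the sum $\sum_j\kappa_{j+l,j+l'}$ telescopes by \eqref{add},
and is $O(L)$. Hence
\[
\sum_j\EE U_j^2\le mL+O(L^3)\le2mL .
\]
By Markov's inequality, with probability at least $1-4/L$, at most $m/2$ of
these windows have $|U_j|=L$. Then at least $m/3$ windows contain a sign
change, and so at least $m/(3L)$ intervals $(x_j,x_{j+1})$ contain an
eigenvalue. Keeping the indices $j$ of one parity, we obtain at least
$m/(6L)\ge\sqrt k/h^5$ positive eigenvalues at mutual distance at least $h^3$.

By \eqref{dep}, with probability $1-o(1)$, every pair of real eigenvalues
$z,z'$ has $\nu=\nu(\{z,z'\})\le2h$. The restriction of $G$ to their
eigenvectors has the Schur form
$\left[\begin{smallmatrix}z&\pm\nu\\0&z'\end{smallmatrix}\right]$, with
eigenvectors $(1,0)^T$ and $(\pm\nu,z'-z)^T$. For the selected eigenvalues this
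gives $|\ell^T\ell'|\le\nu/|z-z'|\le2h^{-2}$.
\epf

\end{document}
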